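# Oracle inequalities for smooth James-Stein block thresholding with hyperparameters selected by SURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth James-Stein thresholding of $N$ Gaussian blocks of size $Q$ depends on a threshold $\lambda$, a shape $\nu$ and a smoothness $\gamma$. Sardy's oracle inequality treats $\nu=\gamma=1$ at the universal threshold and carries a factor of about $2\log N$. We prove an inequality with leading constant one, against the best choice of all three hyperparameters, for the estimator that minimizes the Stein unbiased risk estimate (SURE) with $\nu,\gamma$ in a bounded range $[1,K]$. It holds for every $N$, $Q$ and signal, with constants depending only on $K$, and it extends to the selection of the blocks.

For fixed $Q$ and $N\to\infty$ we also find the exact cost of selection. If only $\lambda$ is selected, the risk is equivalent, uniformly in the signal, to the best risk plus $2\kappa_\gamma\log N$, where $\kappa_\gamma$ decreases from $1$ to $1/8$ as $\gamma$ grows. If $\nu$ is also selected in $[1,\bar\nu]$ with $\gamma=1+2\log\nu$, the risk at zero is equivalent to $2\log N\,\log\log\log N$. In both cases the additive term of the inequality has the right order.

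Keywords: block thresholding, James-Stein estimator, Matérn process, oracle inequality, sparse model selection, Stein unbiased risk estimate

## 1 Introduction

The estimator of James and Stein (1961) learns a shrinkage factor from the data at almost no cost. In dimension at least three, its positive part version satisfies
$$
R(\hat\alpha^{JS+},\alpha)\le \inf_c R(cY,\alpha)+2, \tag{1}
$$
where $Y\sim N(\alpha,I)$ and $R$ is the $\ell_2$-risk. The classical inequalities for thresholding, due to Donoho and Johnstone (1994) for coordinates and to Cai (1999) for blocks, instead place a factor in front of the oracle risk.

Sardy (working paper) introduced a family of block thresholding rules indexed by $(\lambda,\nu,\gamma)$. For $N$ blocks $\alpha_n$ of fixed size $Q\ge2$ and $N$ large, he showed that the member with $\nu=\gamma=1$ and the universal threshold satisfies
$$
R(\hat\alpha,\alpha)\le (Q+\lambda_{N,Q}^2)(Q+R^*),\qquad R^*=\sum_{n=1}^N\min(|\alpha_n|^2,Q), \tag{2}
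$$
where $\lambda_{N,Q}^2=2\log N+Q\log\log N-2\log\Gamma(Q/2)$. Sardy (2012) covers other fixed values of $\nu$ and $\gamma$. The estimator that performs best in his simulations, however, selects its hyperparameters by minimizing the unbiased risk estimate of Stein (1981), and (2) does not apply to it.

Selection by SURE is well understood for linear estimators (Kneip, 1994; Tibshirani and Rosset, 2019; Cauchois et al., 2021), and Bellec and Zhang (2021) study finite lists of Lipschitz estimators. For thresholding, SURE is usually combined with a preliminary test that switches to a fixed threshold when the signal is very sparse. For such a hybrid with $Q=\nu=\gamma=1$, the bound of Donoho and Johnstone (1995) has a remainder of order $\sqrt N(\log N)^{5/2}$. Cai and Zhou (2009) take $\nu=2$, $\gamma=1$ and also select the block size. Their remainder is $P^{3/4}(\log P)^{5/2}$ for $P$ coordinates. Jiang and Zhang (2013) use the false discovery rate instead of SURE. For $Q=1$ they match the risk of the best soft threshold up to a factor $1+o(1)$ when that risk is $o(N)$, including risks far below $\log N$.

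This paper replaces (2) by an inequality with leading constant one, as in (1), for the plain SURE estimator and a benchmark optimized over three hyperparameters. Section 2 recalls the estimators and Section 3 the selection rule. Section 4 gives the oracle inequality for bounded $\nu,\gamma$ and all $N,Q$, and extends it to the selection of the blocks. Section 5 finds the exact cost of selection for fixed $Q$. In particular, when $\gamma=1$ and only the threshold is selected, the right side of (2) can asymptotically be divided by $Q$. The longer proofs are in the appendices.

## 2 The generalized and smooth James-Stein estimators

We observe $Y_n=\alpha_n+\epsilon_n\in\mathbb R^Q$ for $n=1,\dots,N$, with independent $\epsilon_n\sim N(0,I_Q)$. Write $|\cdot|$ for the Euclidean norm and $r_n=|Y_n|$. For $\theta=(\lambda,\nu,\gamma)\in[0,\infty]\times[1,\infty)^2$ and $r>0$, put
$$
w=\Big(1-\frac{\lambda^\nu}{r^\nu}\Big)_+,\qquad g_\theta(r)=w^\gamma,\qquad h_\theta(r)=rg_\theta(r),\qquad d_\theta(r)=r-h_\theta(r).
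$$
The smooth James-Stein estimate of $\alpha_n$ is $\eta_\theta(Y_n)=g_\theta(r_n)Y_n$. The case $\gamma=1$ is the generalized James-Stein estimator, which is block soft thresholding when $\nu=1$. The loss is
$$
L(\theta)=\sum_n|\eta_\theta(Y_n)-\alpha_n|^2 .
$$
We often drop the index $\theta$. With the convention $0^0=0$,
$$
h'=\nu\gamma w^{\gamma-1}-(\nu\gamma-1)w^\gamma=g+\nu\gamma w^{\gamma-1}(1-w). \tag{3}
$$
The Jacobian of $\eta_\theta$ has the eigenvalue $h'$ once and the eigenvalue $g$ with multiplicity $Q-1$. Since $g\le h'\le\nu\gamma$, the map $\eta_\theta$ is $\nu\gamma$-Lipschitz and $h(r)\le\nu\gamma(r-\lambda)_+$.

As a function of $w\in(0,1]$, expression (3) first increases and then decreases, either part possibly being empty, and it ends at $1$. Hence $d_\theta'=1-h_\theta'$ changes sign at most once, from positive to negative, and $d_\theta$ is unimodal. Its supremum is $b\lambda$, where
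$$
b=\sup_{0<x\le1}\frac{1-(1-x^\nu)^\gamma}{x}\in[1,\gamma].
$$

## 3 Hyperparameters selection

The Stein unbiased risk estimate is
$$
\mathrm{SURE}(\theta)=\sum_n\big\{d_\theta(r_n)^2+2(Q-1)g_\theta(r_n)+2h_\theta'(r_n)-Q\big\}.
$$
Given a nonempty Borel set $\Theta$ of hyperparameters, let $\hat\theta\in\Theta$ be any measurable choice with
$$
\mathrm{SURE}(\hat\theta)\le\inf_{\Theta}\mathrm{SURE}+1 .
$$
The tolerance avoids the question of whether the infimum is attained. From now on $\hat\alpha_n=\eta_{\hat\theta}(Y_n)$. The threshold need not be restricted, but the shape must be.

**Property 1.** Fix $Q$. Let $\Theta$ allow every $\lambda\ge0$ and every $\nu\ge1$, with $\gamma=1$ or with $\gamma=1+2\log\nu$. Then $\liminf_N R(\hat\alpha,0)/N>0$.

**Proof:** At $\alpha=0$,
$$
\mathrm{SURE}(\theta)-\sum_n(r_n^2-Q)\ge-2\sum_n r_nh_\theta(r_n)\ge-2\Big\{L(\theta)\sum_n r_n^2\Big\}^{1/2}.
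$$
For $\lambda^2=2Q$ and $\nu\to\infty$, the left side tends to $-\sum_n(r_n^2-2Q)_+$. By the law of large numbers, $L(\hat\theta)$ therefore exceeds a positive multiple of $N$ with probability tending to one. ∎

## 4 Oracle inequality

### 4.1 Blocks of a given size

Assume $\Theta\subset[0,\infty]\times[1,K]^2$. The benchmark is
$$
R_\Theta=\inf_{\theta\in\Theta}EL(\theta).
$$
When $\Theta$ contains the soft thresholding rules, $R_\Theta$ is at most the left side of (2).

Let $J$ be the smallest number of closed intervals of length $1/\log(e+Q+\log N)$ that cover the values of $\gamma$ in $\Theta$, and set
$$
D=\log(2J)\,\log(2JN).
$$
If $\gamma$ is fixed, then $D$ is of order $\log(2N)$ for every $Q$, even when $\lambda$ and $\nu$ are both selected. If $\gamma$ is selected too and $Q$ is fixed, then $D=O(\log N\log\log\log N)$.

**Theorem 1:** There is a constant $C$, depending only on $K$, such that for all $N,Q\ge1$, all $\Theta\subset[0,\infty]\times[1,K]^2$ and all $\alpha$,
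$$
R(\hat\alpha,\alpha)\le E\inf_{\theta\in\Theta}L(\theta)+C\sqrt{DR_\Theta}+CD. \tag{4}
$$
In particular $\sqrt{R(\hat\alpha,\alpha)}\le\sqrt{R_\Theta}+C\sqrt D$.

**Proof:** See Appendix A.

The first term of (4) is at most $R_\Theta$. It is the risk of an oracle that sees both $\alpha$ and the data before choosing $\theta$. The theorem also gives a comparison with the projection oracle of (2).

**Corollary 1:** Suppose moreover that $\Theta$ contains $[0,\infty]\times\{(\nu,\gamma)\}$, and let $b$ correspond to this pair. Then
$$
\sqrt{R(\hat\alpha,\alpha)}\le\Big\{C+b\sqrt{\tfrac2Q\log\tfrac{NQ}{R^*}}\Big\}\sqrt{R^*}+C\sqrt D, \tag{5}
$$
where $C$ depends only on $K$. The first term on the right, read as zero when $R^*=0$, bounds $\sqrt{R_\Theta}$.

**Proof:** If $R^*=0$, take $\lambda=\infty$. Otherwise take $x=\log(NQ/R^*)$ and $\lambda=\sqrt Q+\sqrt{2x}$.

The error on a block is at most $|\epsilon_n|+b\lambda$, so its risk is at most $Q(1+b+b\sqrt{2x/Q})^2$. Use this when $|\alpha_n|^2>Q$.

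The error is also at most $(1+K^2)|\alpha_n|+K^2(|\epsilon_n|-\lambda)_+$. Since $P(|\epsilon_n|>\sqrt Q+u)\le e^{-u^2/2}$, each remaining block has risk at most $C(|\alpha_n|^2+e^{-x})$. Sum over the blocks, use $Ne^{-x}=R^*/Q$, and apply Theorem 1. ∎

For $\gamma=1$, the leading factor $2\log N$ of (2) has become $(2/Q)\log(NQ/R^*)$, and neither $N$ nor $Q$ is restricted.

### 4.2 Selection of the blocks

Sardy lists among the open issues an oracle inequality for blocks formed across both captors and time. Consider $M$ given partitions of $P$ coordinates into blocks of arbitrary sizes. In each term of SURE, let $Q$ be the size of the block concerned, and minimize jointly over the partition and $\theta$, with the same tolerance.

**Theorem 2:** For $\Theta\subset[0,\infty]\times[1,K]^2$, this estimator satisfies (4) with both infima taken over the partition and $\theta$, and with
$$
D=\log(2JM)\log(2JMP).
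$$
Here $J$ is computed with $N=Q=P$, and $C$ depends only on $K$.

**Proof:** See Appendix A.

In the setting of Cai and Zhou (2009), $J=1$, $M\le\sqrt P$ and $R_\Theta\le P$. The remainder is then $C(\sqrt{R_\Theta}\log P+\log^2P)$, which is at most of order $\sqrt P\log P$. No preliminary test is used.

## 5 The exact cost of selection

### 5.1 Fixed smoothness

Let $X_\gamma$ be the continuous centered stationary Gaussian process with unit variance and spectral density proportional to $(1+4\omega^2)^{-\gamma}$. This is a Matérn process. Define
$$
\sigma_\gamma^2=\frac{\gamma}{4\gamma-2},\qquad 
\kappa_\gamma=\sigma_\gamma^2\,E\sup_{v>0}\big\{2\sqrt v\,X_\gamma(\log v)-v\big\}. \tag{6}
$$

**Property 2.** The constant $\kappa_\gamma$ decreases strictly from $\kappa_1=1$ to the limit $1/8$, and $\kappa_\gamma\le\gamma/(2\gamma-1)$.

**Proof:** See Appendix B.

**Theorem 3:** Fix $Q,\nu,\gamma\ge1$ and let $\Theta=[0,\infty]\times\{(\nu,\gamma)\}$. As $N\to\infty$,
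$$
\sup_\alpha\Big|\frac{R(\hat\alpha,\alpha)}{R_\Theta+2\kappa_\gamma\log N}-1\Big|\to0 .
$$

**Proof:** See Appendix C.

Sardy introduced $\gamma$ to make SURE less erratic. Theorem 3 measures the effect on the risk: smoothness divides the additive cost of selection by a factor that approaches eight.

Combine Theorem 3 with the bound on $R_\Theta$ in Corollary 1 and with $R^*\log(Q/R^*)\le Q/e$. Under the assumptions of Theorem 3 this gives, uniformly in $\alpha$,
$$
R(\hat\alpha,\alpha)\le(1+o(1))\,\frac{2\log N}{Q}\,\big(\kappa_\gamma Q+b^2R^*\big). \tag{7}
$$
For $\gamma=1$ we have $b=\kappa_\gamma=1$, so (7) is asymptotically (2) divided by $Q$.

No estimator achieves a smaller first-order factor in front of $Q+R^*$. Indeed, the classical minimax risk over $k$-sparse vectors of $\mathbb R^N$ is $(2+o(1))k\log(N/k)$ when $k=o(N)$; see Guo et al. (2022, Theorem 1). Place such vectors in the first coordinates of the blocks, with $k=\lfloor\log N\rfloor$, and note that $Q+R^*\le(k+1)Q$.

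### 5.2 Selected smoothness

**Theorem 4:** Fix $Q$ and a Borel set $\mathcal G\subset[1,K]^2$ whose values of $\gamma$ form an interval $[\underline\gamma,\overline\gamma]$ with $\underline\gamma<\overline\gamma$. Let $\Theta=[0,\infty]\times\mathcal G$. As $N\to\infty$,
$$
R(\hat\alpha,0)\sim\frac{2\underline\gamma}{2\underline\gamma-1}\,\log N\,\log\log\log N .
$$

**Proof:** See Appendix D.

At $\alpha=0$ the right side of (4) is $CD$ in the settings of Theorems 3 and 4. The order of $D$ therefore cannot be reduced in either setting.

Theorem 4 covers Sardy's rule $\gamma=1+2\log\nu$ with $\nu\in[1,\bar\nu]$ and $\bar\nu>1$, for which the constant is $2$. That estimator satisfies (4), but it violates (2) at zero for extremely large $N$. By Theorem 1, restricting $\gamma$ to a fixed finite grid restores the order $\log N$.

## 6 Conclusion

With shape and smoothness in a bounded range, minimizing SURE matches the best smooth James-Stein rule to first order as soon as the risk of that rule is large compared with $D$. This holds for every block size and every degree of sparsity.

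We have not determined how the constants depend on $K$, and we do not claim that the cross term $\sqrt{DR_\Theta}$ is optimal. The exact constants of Section 5 are established only for fixed $Q$.

## A Oracle inequality

In this appendix $c$ and $C$ are positive constants depending only on $K$, $\|\cdot\|_p$ is the $L^p$ norm, and $\ell=\log(3N)$. Blocks may have different sizes. In that case $Q$ is the size of the block under consideration, and $\ell$ and $J$ are computed from upper bounds on the number and the sizes of the blocks.

We use Gaussian concentration in the following form. If $F\ge0$ is a 1-Lipschitz function of a standard Gaussian vector, then
$$
\|F-(EF^2)^{1/2}\|_p\le C\sqrt p\qquad(p\ge2). \tag{8}
$$
The largest of $k$ such absolute deviations has norm at most $C\sqrt{p+\log k}$.

### A.1 Four lemmas

**Lemma 1.** $R^*\le64\,EL(\theta)$ for every $\theta$.

**Proof:** Consider one block, with risk $\rho$. Stein's identity gives
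$$
QEg\le E\operatorname{div}\eta=E\epsilon^T(\eta-\alpha)\le\sqrt{Q\rho}.
$$
If $Eg\ge1/8$, then $\rho\ge Q/64$. Otherwise the event $\{g\le1/2,\ \epsilon^T\alpha\le0\}$ has probability at least $1/4$. On it $\alpha^T\eta\le|\alpha|^2/2$, so $|\eta-\alpha|\ge|\alpha|/2$. Hence $\rho\ge|\alpha|^2/16$. ∎

The next lemma is what makes the constants independent of $Q$.

**Lemma 2.** Let $S(u)=P(|\alpha+\epsilon|>u)$ for one block. If $u\ge0$ and $S(u)\ge e^{-\ell}$, then $S(u+1/(4\sqrt\ell))\ge S(u)/e$.

**Proof:** The density $q$ of $|\alpha+\epsilon|$ is proportional to $r^{Q-1}e^{-r^2/2}\psi(r)$, where $\psi(r)=E\cosh(r|\alpha|U_1)$ and $U$ is uniform on the unit sphere. The function $\psi$ is nondecreasing and log-convex. Put $u_0=\sqrt{Q-1}$, $\Lambda=-\log S$ and $H=\Lambda'=q/S$.

On $(0,u_0]$ the density is nondecreasing, and hence so is $H$. On $(u_0,\infty)$ we have $(\log q)''\ge-2$, and $(\log q)'(u_0+)\ge0$. Thus $S(u_0)\ge q(u_0)\int_0^\infty e^{-x^2}dx$, which gives $H(u_0)\le2$.

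On $[u_0,\infty)$ the function $e^{u^2}S(u)=\int_0^\infty e^{u^2}q(u+x)\,dx$ is a mixture of log-convex functions, so it is log-convex. There $H'\le2$ and $(H^2)'\le4\Lambda'$. Consequently $H^2\le4+4\Lambda$ everywhere. As long as $\Lambda\le\ell+1$, this gives $\Lambda'<4\sqrt\ell$, and the claim follows. ∎

Lemma 3 is a standard symmetrization bound (see van der Vaart and Wellner, 1996). Bounds like Lemma 4 are known in unimodal regression (see Bellec, 2018). We include short proofs.

**Lemma 3.** Let $(c_n,s_n)$ be independent pairs of real random variables. Let $\varphi$ range over functions whose supremum norm and total variation are at most $C$. For $p\ge2$,
$$
\Big\|\sup_\varphi\Big|\sum_n\{c_n\varphi(s_n)-Ec_n\varphi(s_n)\}\Big|\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_nc_n^2\Big)^{1/2}\Big\|_p .
$$

**Proof:** Symmetrize with independent signs $\sigma_n$, condition on the pairs, and order them by $s_n$. Summation by parts bounds the supremum by $C$ times the largest absolute partial sum of the $\sigma_nc_n$. Apply the inequalities of Doob and Khintchine. ∎

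**Lemma 4.** Let $\xi\sim N(0,I_k)$, and let $W$ be the supremum of $|x^T\xi|$ over nonnegative unimodal sequences $x$ with $|x|\le1$. Then $\|W\|_p\le C\sqrt{p+\log k}$ for $p\ge2$.

**Proof:** First let $x$ be nonincreasing. Let $M_j$ be the largest absolute partial sum of $\xi$ within the index range $[2^j,2^{j+1})$, so that $EM_j^2\le4\cdot2^j$. Since $\sum_j2^jx_{2^j}^2\le2$, summation by parts gives
$$
|x^T\xi|\le\sum_jx_{2^j}M_j\le\Big(2\sum_j2^{-j}M_j^2\Big)^{1/2}.
$$
The supremum over such $x$ thus has second moment at most $C\log(2k)$, and it is 1-Lipschitz in $\xi$. Splitting at the mode bounds $W$ by twice the maximum of $2k$ such suprema. Apply (8). ∎

### A.2 The fluctuations of SURE

Expanding the squares gives
$$
\mathrm{SURE}(\theta)=L(\theta)-2Z(\theta)+\sum_n(|\epsilon_n|^2-Q), \tag{9}
$$
where $Z=\sum_nZ_n$ and
$$
\begin{aligned}
Z_n(\theta)&=\epsilon_n^T\{\eta(Y_n)-\alpha_n\}-\operatorname{div}\eta(Y_n)\\
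&=g(r_n)(|\epsilon_n|^2-Q)-\{1-g(r_n)\}\epsilon_n^T\alpha_n-(h'-g)(r_n).
\end{aligned} \tag{10}
$$
By Stein's identity, $EZ_n(\theta)=0$.

**Proposition 1.** Let $p\ge6+\log J$, $D_p=p(\ell+p)$ and $0<t\le1$. There is a random variable $\Xi\ge0$ with $\|\Xi\|_{p/3}\le C$ such that
$$
|Z(\theta)|\le tL(\theta)+CtR^*+\Xi D_p/t\qquad\text{for all }\theta\in\Theta .
$$

**Proof:** Split the blocks into $\mathcal S=\{n:|\alpha_n|^2\le Q\}$ and its complement $\mathcal L$, and write $Z=Z_{\mathcal S}+Z_{\mathcal L}$. Put $\xi_n=\epsilon_n^T\alpha_n/|\alpha_n|$, with $\xi_n=0$ if $\alpha_n=0$. Let
$$
v=R^*+D_p/t^2,\qquad \zeta=1+\max_n\big\{\big||\epsilon_n|-\sqrt Q\big|+|\xi_n|\big\}.
$$
By (8), $\|\zeta\|_{2p}\le C\sqrt{\ell+p}$.

*Step 1: small blocks, above a fixed threshold.* Fix one of the $J$ intervals, and let $[\gamma_-,\gamma_+]$ be its intersection with $[1,K]$. Define
$$
A(\lambda)=\sum_{\mathcal S}r_n^2(1-\lambda/r_n)_+^{2\gamma_+},\qquad a(\lambda)=EA(\lambda).
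$$
For $0\le\bar\lambda<\infty$, let $U(\bar\lambda)$ be the supremum of $|Z_{\mathcal S}(\theta)|$ over $\lambda\ge\bar\lambda$, $\nu\in[1,K]$ and $\gamma\in[\gamma_-,\gamma_+]$. We show that
$$
\|U(\bar\lambda)\|_p\le C\sqrt{D_p\{a(\bar\lambda)+R^*+p\}}. \tag{11}
$$

Put
$$
\bar w=(1-\bar\lambda/r)_+,\qquad \bar h=r\bar w^{\gamma_-},\qquad m=\bar w^{\gamma_--1},\qquad \bar a=\sum_{\mathcal S}E\bar h(r_n)^2 .
$$
For $r>\bar\lambda$ and $x=\min(1,\lambda/r)$,
$$
\frac w{\bar w}=\frac{1-x^\nu}{1-x}\cdot\frac{(r-\lambda)_+}{r-\bar\lambda},
$$
where the first factor is $\nu$ at $x=1$. Both factors are monotone in $r$ and bounded by $K$. By (3), $g/\bar w^{\gamma_-}$ and $(h'-g)/m$ are therefore products of a bounded number of bounded monotone functions. So Lemma 3 applies to the three terms of (10), with $s_n=r_n$ and the respective weights
$$
\bar w(r_n)^{\gamma_-}(|\epsilon_n|^2-Q),\qquad \epsilon_n^T\alpha_n,\qquad m(r_n).
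$$

On $\mathcal S$ we have $|\epsilon_n|+\sqrt Q\le3\max(r_n,\sqrt Q)$. The first weight is thus at most $3\zeta\{\bar h(r_n)+\bar h(\sqrt Q)\}$ in absolute value. Moreover $\bar h(\sqrt Q)^2\le CE\bar h(r_n)^2$, because $P(r_n^2\ge Q)\ge P(\chi_Q^2\ge Q)\ge c$. The second weight is at most $\zeta|\alpha_n|$ in absolute value. Since $\bar h$ is $K$-Lipschitz, Hölder's inequality and (8) give, for both weights,
$$
\Big\|\Big(\sum_{\mathcal S}c_n^2\Big)^{1/2}\Big\|_p\le C\sqrt{(\ell+p)(\bar a+R^*+p)}. \tag{12}
$$

For the third weight, write $m(r)^2=\pi([0,r))$ with $\pi$ a probability measure. Since $\bar h'\ge m$ and $m$ is nondecreasing,
$$
\bar h(r)^2\ge\Big(\int_0^rm\Big)^2\ge2\int_0^rm(s)^2(r-s)\,ds=\int(r-u)_+^2\,\pi(du).
$$
Lemma 2 gives $P(r_n>u)\le16e\ell\,E(r_n-u)_+^2+e^{-\ell}$. Integrating against $\pi$ yields $\sum_{\mathcal S}Em(r_n)^2\le16e\ell\bar a+1$. The variables $m(r_n)^2$ are independent and lie in $[0,1]$, so Bernstein's inequality gives (12) for this weight as well.

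To obtain (11), it remains to show $\bar a\le Ca(\bar\lambda)+1$. Let $s=P(r_n>\bar\lambda)$ for a block in $\mathcal S$.

- Suppose $s<e^{-\ell}$, and put $F=(r_n-\bar\lambda)_+\ge\bar h(r_n)$. The Poincaré and Cauchy-Schwarz inequalities give $EF^2\le s+sEF^2$. Hence $EF^2\le2e^{-\ell}$, and these blocks contribute at most $1$ to $\bar a$.
- Suppose $s\ge e^{-\ell}$, so that $\bar\lambda\le2\sqrt Q+\sqrt{2\ell}$. Given $r_n>\bar\lambda$, Lemma 2 shows that $\bar w\ge(1+4\bar\lambda\sqrt\ell)^{-1}\ge c/(Q+\ell)$ with probability at least $1/e$. By the choice of the interval length, $E\{\bar w^{2(\gamma_+-\gamma_-)}\mid r_n>\bar\lambda\}\ge c$. Nondecreasing functions of $r_n$ are positively correlated under this conditional law, so $Er_n^2\bar w^{2\gamma_+}\ge cE\bar h(r_n)^2$.

This proves (11).

*Step 2: small blocks, all thresholds.* For $\gamma\in[\gamma_-,\gamma_+]$,
$$
A(\lambda)\le\sum_{\mathcal S}h_\theta(r_n)^2\le2L(\theta)+2R^*. \tag{13}
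$$
The function $a$ is continuous and decreases to zero. For $j\ge0$ let $\lambda_j=\inf\{\lambda\ge0:a(\lambda)\le4^jv\}$, which is zero for large $j$. Set $\zeta_0=0$ and $\zeta_j=|\sqrt{A(\lambda_{j-1})}-\sqrt{a(\lambda_{j-1})}|$ for $j\ge1$. Let $V_j$ be the maximum, over the $J$ intervals, of
$$
\frac{U(\lambda_j)+2^j\sqrt v\,\zeta_j}{2^j\sqrt{D_pv}} .
$$
By (8) and (11), $\|V_j\|_p\le CJ^{1/p}\le C$.

If $\lambda\ge\lambda_0$, then $|Z_{\mathcal S}|\le V_0\sqrt{D_pv}\le tv+V_0^2D_p/t$.

If $\lambda_j\le\lambda<\lambda_{j-1}$, then $a(\lambda_{j-1})=4^{j-1}v$ and $A(\lambda)\ge4^{j-1}v-2^j\sqrt v\,\zeta_j$. Using (13), the inequality $x-y\le x^3/y^2$ for $x\ge0$, $y>0$, and $v\ge D_p/t^2$, we get
$$
|Z_{\mathcal S}|-\tfrac t2L-tR^*\le2^jV_j\sqrt{D_pv}-4^{j-2}tv\le256\cdot2^{-j}V_j^3D_p/t .
$$
Thus, throughout $\Theta$,
$$
|Z_{\mathcal S}|\le\tfrac t2L+tR^*+\Big(1+V_0^2+256\sum_{j\ge1}2^{-j}V_j^3\Big)D_p/t,
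$$
and the bracket has $L^{p/3}$ norm at most $C$.

*Step 3: large blocks.* We have the identity
$$
\{1-g(r)\}|\alpha|=d(|\alpha|)+(r-|\alpha|)\Big\{g(r)-\int_0^1h'\big(|\alpha|+s(r-|\alpha|)\big)\,ds\Big\}.
$$
Together with (10), it writes the centered variable $Z_n+d(|\alpha_n|)\xi_n$ as a sum of terms $c_n\varphi(s_n)$, one of them averaged over $s$. In each term $\varphi$ is $g$ or $h'$, which have bounded variation, and $c_n$ does not depend on $\theta$ and satisfies $|c_n|\le\zeta(|\epsilon_n|+\sqrt Q)$. Since $\sum_{\mathcal L}Q\le R^*$, Lemma 3 and (8) give
$$
\sup_\theta\Big|Z_{\mathcal L}+\sum_{\mathcal L}d(|\alpha_n|)\xi_n\Big|\le V\sqrt{D_pv}\le tv+V^2D_p/t,\qquad\|V\|_p\le C .
$$

Order $\mathcal L$ by $|\alpha_n|$. The sequence $d_\theta(|\alpha_n|)$ is then unimodal, and
$$
d_\theta(|\alpha_n|)=|\eta(\alpha_n)-\alpha_n|\le|\eta(Y_n)-\alpha_n|+K^2|\epsilon_n| .
$$
With $W$ as in Lemma 4,
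$$
\Big|\sum_{\mathcal L}d(|\alpha_n|)\xi_n\Big|\le\frac{W^2}t+\frac t4\sum_{\mathcal L}d(|\alpha_n|)^2\le\frac{W^2}t+\frac t2L+Ct\sum_{\mathcal L}|\epsilon_n|^2 .
$$
Here $\|W\|_p\le C\sqrt{D_p}$. By (8), $\sum_{\mathcal L}|\epsilon_n|^2\le2R^*+2\zeta'^2$ with $\|\zeta'\|_p\le C\sqrt p$. Adding the bounds of Steps 2 and 3 proves the proposition. ∎

### A.3 Proof of Theorem 1

Take $p=6+\log J$, so that $D_p\le CD$. By (9), for every $\theta\in\Theta$,
$$
L(\hat\theta)\le L(\theta)+2|Z(\hat\theta)|+2|Z(\theta)|+1 .
$$
For $t\le1/4$, Proposition 1 and Lemma 1 therefore give
$$
L(\hat\theta)\le(1+8t)\inf_\Theta L+CtR_\Theta+C(1+\Xi)D/t .
$$
Choose $t=\frac14\{D/(D+R_\Theta)\}^{1/2}$ and take expectations. ∎

By (8), $\|L(\theta)\|_2\le C\{EL(\theta)+1\}$. The last display therefore also gives a bound that we use later:
$$
\|L(\hat\theta)\|_2\le C(R_\Theta+D). \tag{14}
$$

### A.4 Proof of Theorem 2

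Index the loss, the process $Z$ and the projection oracle risk by the partition $i$. Apply Proposition 1 to each partition, with $\ell=\log(3P)$ and $p=6+\log(JM)$. Then $D_p\le CD$ and $\|\max_i\Xi_i\|_{p/3}\le CM^{3/p}\le C$. It remains to control $R_i^*$ by the loss.

Blocks of size one contribute to $R_i^*$ at most the coordinatewise projection oracle risk. That risk is at most $\min_iR_i^*$, and hence at most $64R_\Theta$ by Lemma 1.

Consider a block with $Q\ge2$ and $\alpha_n\ne0$, and put $x_n=\min(|\alpha_n|^2,Q)$. The estimate lies on the line spanned by $Y_n$. Its loss is thus at least $|\alpha_n|^2|\epsilon_n^\perp|^2/r_n^2$, where $\epsilon_n^\perp$ is the part of $\epsilon_n$ orthogonal to $\alpha_n$. Chi-square tail bounds give an absolute constant $c_0>0$ such that
$$
c_0Q\le|\epsilon_n^\perp|^2\le|\epsilon_n|^2\le Q/c_0
$$
outside an event $F_n$ of probability at most $e^{-Q}/2$. Outside $F_n$ the loss is at least $cx_n$, whatever $\theta$ is.

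The events $F_n$ are independent, and $E\exp(x_n1_{F_n})\le e^{x_n/2}$. Hence $\mathcal E_i=\{\sum_nx_n(1_{F_n}-\frac12)\}_+$ satisfies $P(\mathcal E_i>x)\le e^{-x}$, and
$$
R_i^*\le CL_i(\theta)+64R_\Theta+2\mathcal E_i\qquad\text{for all }\theta .
$$
Since $\|\max_i\mathcal E_i\|_2\le Cp$, replacing $t$ by $t/C$ gives
$$
|Z_i(\theta)|\le tL_i(\theta)+CtR_\Theta+\Xi'D/t\qquad\text{for all }i,\theta,
$$
with $\|\Xi'\|_2\le C$. The last term of (9) does not depend on the partition, so the argument of Section A.3 applies. ∎

## B SURE for null blocks

From here on $Q$ and $K$ are fixed, constants may depend on both, and $\tau=\sqrt{2\log N}$.

### B.1 The limit process

Let $B$ be a standard Brownian motion and $\phi_\gamma(y)=(y^\gamma-\gamma y^{\gamma-1})1_{\{y>0\}}$. Integrals against $d\phi_\gamma$ run over $[0,\infty)$ and include the jump at zero when $\gamma=1$. Define
$$
X_\gamma(u)=\frac{e^{-u/2}}{\gamma\sqrt{\Gamma(2\gamma-1)}}\int B(e^{u-y})\,d\phi_\gamma(y). \tag{15}
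$$
We have $\int e^{-y/3}|d\phi_\gamma|\le C$ for $\gamma\in[1,K]$. The law of the iterated logarithm gives
$$
\sup_{t>0}\frac{|B(t)|}{t^{1/3}+t^{1/2}\log(2+t)}<\infty\quad\text{almost surely}. \tag{16}
$$
So the field (15) is well defined and continuous in $(\gamma,u)$.

The integral in (15) equals $\int_0^{e^u}\phi_\gamma(u-\log t)\,dB(t)$. The Itô isometry and an integration by parts give, for $s\ge0$,
$$
EX_\gamma(u)X_{\gamma'}(u+s)=\frac{e^{-s/2}\int_0^\infty y^{\gamma-1}(y+s)^{\gamma'-1}e^{-y}\,dy}{\sqrt{\Gamma(2\gamma-1)\Gamma(2\gamma'-1)}}. \tag{17}
$$
For $\gamma'=\gamma$, this is the correlation of a moving average with kernel $y_+^{\gamma-1}e^{-y/2}$. Its spectral density is proportional to $(1+4\omega^2)^{-\gamma}$, so (15) is the process of Section 5.

**Proof of Property 2:** Write $(1+4\omega^2)^{-\gamma}$ as a gamma mixture of the functions $e^{-4x\omega^2}$. This shows that the correlation of $X_\gamma$ at lag $s$ is $E\exp\{-s^2/(16\mathsf G)\}$, where $\mathsf G$ is a standard gamma variable of shape $\gamma-1/2$. The correlation increases with $\gamma$ and tends to one.

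Let $\mu_\gamma$ be the expectation in (6). By Slepian's inequality, $\mu_\gamma$ is nonincreasing. It is also at least its value for a constant process, which is $EX_+^2=1/2$ with $X\sim N(0,1)$. For $\gamma=1$, the process $\sqrt vX_1(\log v)$ is a Brownian motion, so $\mu_1=2$. Since $\sigma_\gamma^2$ decreases strictly from $1/2$ to $1/4$, it only remains to show $\mu_\gamma\to1/2$.

The increments of $\sqrt vX_\gamma(\log v)$ have variances at most those of Brownian motion. These processes are therefore tight in $C[0,v_0]$ for each $v_0$, and they converge in law to $\sqrt vX$. By Slepian's inequality again, the suprema over $v\le v_0$ and over $v>v_0$ are each stochastically dominated by their Brownian counterparts. The first comparison gives uniform integrability. The second makes the contribution of $v>v_0$ uniformly negligible as $v_0\to\infty$. Hence $\mu_\gamma\to1/2$. ∎

Put $G(v)=\sigma_\gamma\sqrt vX_\gamma(\log v)$. By (15) and (16), $G$ is continuous on $[0,\infty)$, vanishes at zero, and is $o(v)$ at infinity. The next lemma obtains uniqueness of a maximizer from differentiability of an expected maximum, as in Pimentel (2014).

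**Lemma 5.** Almost surely $2G(v)-v$ has a unique maximizer $V$, and $EV=\kappa_\gamma$.

**Proof:** Let $\Phi(x)=\sup_v\{2G(v)-xv\}$ for $x>0$. By scaling, $E\Phi(x)=\kappa_\gamma/x$. The smallest and largest maximizers $V_\pm$ at $x=1$ satisfy $\Phi(x)\ge\Phi(1)-(x-1)V_\pm$. Take expectations and let $x\to1$ from each side. This gives $EV_-=EV_+=\kappa_\gamma$. ∎

### B.2 Gaussian approximation

Let $r_1,\dots,r_{N'}$ be the norms of $N'\sim N$ null blocks, with survival function $S$. Define
$$
A(\theta)=\sum_nh_\theta(r_n)^2,\qquad Z_0(\theta)=\sum_n\{r_nh_\theta(r_n)-(Q-1)g_\theta(r_n)-h_\theta'(r_n)\}. \tag{18}
$$
Up to a term free of $\theta$, these blocks contribute $A-2Z_0$ to SURE. Put
$$
k=k(\lambda)=N'S(\lambda),\qquad v=v(\theta)=\nu^{2\gamma}\,\Gamma(2\gamma+1)\,\tau^{-4\gamma}k .
$$

**Lemma 6.** On a suitable probability space, the following hold uniformly in $\lambda$ and in $(\nu,\gamma)\in[1,K]^2$.

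1. If $k\le\tau$, then $A+|Z_0|=O_P(\tau)$.
2. If $\tau\le k\le\tau^{5K}$, then $\lambda^2=\tau^2+O(\log\tau)$ and
$$
A=\tau^2v\{1+o_P(1)\},\qquad Z_0=\tau^2\sigma_\gamma\sqrt v\,\{X_\gamma(\log k)+o_P(1)\}.
$$
3. With probability tending to one, $A\ge\tau^3$ whenever $k\ge\tau^{5K}$.

**Proof:** We use the weighted approximation of Csörgő et al. (1986). The uniform empirical process $\mathbb U_n$ and Brownian bridges $\mathbb B_n$ can be constructed so that, for $0\le\delta<1/4$,
$$
\sup_{1/n\le s\le1-1/n}\frac{n^\delta|\mathbb U_n(s)-\mathbb B_n(s)|}{\{s(1-s)\}^{1/2-\delta}}=O_P(1).
$$
Take $n=N'$ and $\delta=1/6$, and write $\sqrt n\,\mathbb B_n(t/n)=B(t)-tB(n)/n$. For $\mathcal N(t)=\#\{i:N'S(r_i)<t\}$, this gives
$$
\sup_{0<t\le\sqrt N}t^{-1/3}|\mathcal N(t)-t-B(t)|=O_P(1). \tag{19}
$$
The range $t<1$ is covered by (16) and by the tightness of $\mathcal N(1)$ and of $1/\min_iN'S(r_i)$.

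We start with part 2. As $r\to\infty$, $S(r)$ is equivalent to a multiple of $r^{Q-2}e^{-r^2/2}$, and the hazard rate is $H(r)=r\{1+O(r^{-2})\}$. This gives the estimate of $\lambda^2$.

For $r>\lambda$, change variable to $y=\log\{S(\lambda)/S(r)\}$ and put $z=\tau^2w/\nu$. By (3), the summands of $Z_0$ and $A$ are $\nu^\gamma\tau^{2-2\gamma}\tilde\phi(y)$ and $\nu^{2\gamma}\tau^{2-4\gamma}\tilde a(y)$, where
$$
\tilde\phi=\frac{r^2-Q+\nu\gamma}{\tau^2}z^\gamma-\gamma z^{\gamma-1},\qquad\tilde a=\frac{r^2}{\tau^2}z^{2\gamma},
$$
and both functions are zero for $y\le0$. We have
$$
\frac{d(r^2)}{dy}=2+O(\tau^{-2}),\qquad\frac{dz}{dy}=\frac{\tau^2}{rH(r)}\Big(\frac\lambda r\Big)^\nu\le2 .
$$

For $0<y\le\tau$, each of $r^2/\tau^2$, $dz/dy$ and $z/y$ is $1+O(1/\tau)$. Hence
$$
|\tilde\phi'-\phi_\gamma'|\le C\tau^{-1}\{y^\gamma+y^{\gamma-1}+(\gamma-1)y^{\gamma-2}\},
$$
and similarly $|\tilde a'-2\gamma y^{2\gamma-1}|\le C\tau^{-1}(y^{2\gamma}+y^{2\gamma-1})$. For $y>\tau$, all these derivatives are bounded by a fixed polynomial in $y$. When $\gamma=1$, the functions $\tilde\phi$ and $\phi_1$ have the same jump at zero. Therefore
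$$
\int e^{-y/3}\big\{|d(\tilde\phi-\phi_\gamma)|+|d(\tilde a-y^{2\gamma})|\big\}\le C/\tau. \tag{20}
$$

Since $EZ_0=0$, relations (16), (19) and (20) give
$$
\begin{aligned}
\sum_n\tilde\phi(y_n)&=\int\{\mathcal N(ke^{-y})-ke^{-y}\}\,d\tilde\phi\\
&=\int B(ke^{-y})\,d\phi_\gamma+O_P\big(k^{1/3}+\sqrt k\,\tau^{-1}\log\tau\big).
\end{aligned}
$$
In the same way,
$$
\sum_n\tilde a(y_n)=\int\mathcal N(ke^{-y})\,d\tilde a=k\Gamma(2\gamma+1)+O_P\big(k/\tau+\sqrt k\log\tau\big).
$$
Part 2 follows, because $k\ge\tau$ and $\sigma_\gamma^2=\gamma^2\Gamma(2\gamma-1)/\Gamma(2\gamma+1)$.

For part 1, let $k(\lambda_1)=\tau$. For $\lambda\ge\lambda_1$,
$$
A+|Z_0|\le C\sum_n(r_n^2-\lambda_1^2+1)1_{\{r_n>\lambda_1\}},
$$
and the right side has mean $O(\tau)$.

For part 3, note that $v\ge2\tau$ at $k=\tau^{5K}$. Apply part 2 there and use the monotonicity of $A$ in $\lambda$. ∎

## C Risk for fixed smoothness

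We prove Theorem 3. Write $\lambda$ for $\theta$, take $K=\max(\nu,\gamma)$, and let $\lambda^*$ minimize the continuous function $EL(\lambda)$ on $[0,\infty]$. By passing to subsequences, it suffices to treat sequences of signals along which $R_\Theta/\tau^2$ either tends to infinity or stays bounded.

### C.1 Large oracle risk

Suppose $R_\Theta/\tau^2\to\infty$. Theorem 1 gives the upper bound.

For the lower bound, let $\delta(\lambda,\lambda')$ be the Euclidean distance between the estimates with thresholds $\lambda$ and $\lambda'$. The function $h_\lambda(r)$ is monotone in $\lambda$. So whenever $\lambda$ lies between $\lambda^*$ and $\lambda'$,
$$
\delta(\lambda,\lambda')^2\le\delta(\lambda^*,\lambda')^2-\delta(\lambda^*,\lambda)^2 .
$$
Fix $\varepsilon\in(0,1)$. Starting from $\lambda^*$, place grid points on each side where $E\delta(\lambda^*,\cdot)^2$ reaches successive multiples of $\varepsilon^2R_\Theta$. Stop when it is at least $4R_\Theta$, or at the endpoint of $[0,\infty]$, which is then included. The number of grid points is bounded in terms of $\varepsilon$.

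By (8), the values of $\sqrt L$ and $\delta$ on the grid are within $O_P(1)$ of their root mean squares. Between two grid points, the triangle inequality gives $\sqrt{L(\lambda)}\ge(1-\varepsilon)\sqrt{R_\Theta}-O_P(1)$. Beyond the grid,
$$
\sqrt{L(\lambda)}\ge\delta(\lambda^*,\lambda)-\sqrt{L(\lambda^*)}\ge\sqrt{R_\Theta}-O_P(1).
$$
Both bounds are uniform in $\lambda$. Hence $E\inf_\lambda L\ge(1-o(1))R_\Theta$.

### C.2 Oracle risk of order at most $\log N$

Suppose $R_\Theta=O(\tau^2)$. By (14), $L(\hat\lambda)/\tau^2$ is uniformly integrable. In view of Lemma 5, it suffices to prove
$$
\{L(\hat\lambda)-R_\Theta\}/\tau^2\ \xrightarrow{d}\ V. \tag{21}
$$
Call a block weak if $|\alpha_n|\le\tau/10$, and strong otherwise. By Lemma 1, only $O(\tau^2)$ blocks have $|\alpha_n|^2>Q$. In particular there are $O(\tau^2)$ strong blocks.

*Weak blocks.* Each $r_n$ is stochastically at least as large as the norm of a null block. For $\lambda\le0.9\tau$, the blocks with $|\alpha_n|^2\le Q$ therefore give $\sum Eh_\lambda(r_n)^2\ge N^{0.19+o(1)}$. By the second inequality in (13), $\lambda^*>0.9\tau$ for large $N$. At $\lambda^*$, each weak block is then estimated by zero with probability at least $1/2$. Hence
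$$
I:=\sum_{\rm weak}|\alpha_n|^2\le2R_\Theta=O(\tau^2).
$$

The density of $r_n$ relative to the null density is $e^{-|\alpha_n|^2/2}\psi(r)$, with $1\le\psi(r)\le\cosh(|\alpha_n|r)$. For a weak block it differs from one by at most $|\alpha_n|^2(1+r^2)e^{\tau r/10}$. Integrating over $r>0.9\tau$ shows that the law of $\max(r_n,0.9\tau)$ is within $|\alpha_n|^2N^{-0.63+o(1)}$ of its null law in total variation. These distances sum to $o(1)$.

We may thus couple the weak blocks with null blocks so that, with probability tending to one, all norms above $0.9\tau$ agree. Define $A$ and $Z_0$ by (18), summing over the weak blocks. Lemma 6 then applies to them. Also, with probability tending to one, no weak block has $r_n>\tau+1$.

Since $A\le2L+2I$, both $A(\hat\lambda)$ and $A(\lambda^*)$ are $O_P(\tau^2)$. Lemma 6 gives
$$
\lambda^*\ge\tau-1\text{ for large }N,\qquad P(\hat\lambda\ge\tau-1)\to1,\qquad v(\hat\lambda)=O_P(1). \tag{22}
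$$

Finally, $\sum_{\rm weak}|\alpha_n|^21_{\{r_n>0.9\tau\}}$ has mean at most $I\,P(|\epsilon_1|>0.8\tau)=o(1)$. By the Cauchy-Schwarz inequality, the loss on the weak blocks is $I+A(\lambda)+o_P(1)\sqrt{A(\lambda)}$, uniformly for $\lambda\ge\tau-1$.

*Strong blocks.* Put $d_n=d_\lambda(|\alpha_n|)$ and
$$
T(\lambda)=\sum_{\rm strong}(d_n^2+Q).
$$
This function is nondecreasing. Concavity of $x\mapsto1-(1-x)_+^\gamma$ gives
$$
T(s\lambda)\le s^{2\nu}T(\lambda)\quad(s\ge1),\qquad 1-g(r/2)\le2^\nu\{1-g(r)\}. \tag{23}
$$

Let $\Delta(y)=y-\eta(y)$. By (3), its Jacobian has norm at most $C\{1-g(|y|)\}$. For a strong block and $|y|\ge|\alpha_n|/2$, this is at most $Cd_n/\tau$ by (23). With probability tending to one, all strong blocks have $|\epsilon_n|\le\sqrt\tau$. Then, for every $\lambda$,
$$
|\Delta(Y_n)-\Delta(\alpha_n)|\le Cd_n/\sqrt\tau,\qquad|\operatorname{div}\Delta(Y_n)|\le Cd_n/\tau .
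$$
The block contributes $|\Delta(Y_n)|^2+Q-2\operatorname{div}\Delta(Y_n)$ to SURE and $|\epsilon_n-\Delta(Y_n)|^2$ to the loss. Moreover $|\Delta(\alpha_n)|=d_n$ and
$$
\sum_{\rm strong}|\epsilon_n-\Delta(\alpha_n)|^2=T+\sum_{\rm strong}(|\epsilon_n|^2-Q)-2\sum_{\rm strong}d_n\xi_n .
$$
The second term is $O_P(\tau)$. By Lemma 4, the third is $O_P(\sqrt{\log\tau})\sqrt T$, uniformly in $\lambda$.

Combining both kinds of blocks, we obtain, uniformly for $\lambda\ge\tau-1$,
$$
L=I+A+T+o_P(1)(\tau^2+A+T), \tag{24}
$$
$$
\mathrm{SURE}=A-2Z_0+T+o_P(1)(\tau^2+T)+\text{a term free of }\lambda. \tag{25}
$$

*Conclusion.* Relation (24) at $\lambda^*$ gives $T(\lambda^*)=O(\tau^2)$. By (22) and (23), $T(\lambda)=T(\tau)+o(\tau^2)$ on $[\tau-1,\tau+1]$. For deterministic $\lambda$, (8) gives $\sqrt{L(\lambda)}=\sqrt{EL(\lambda)}+O_P(1)$. Applying (24) at $\lambda^*$ for a lower bound, and at $\tau+1$ for an upper bound, yields
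$$
R_\Theta=I+T(\tau)+o(\tau^2).
$$

With probability tending to one, $A=Z_0=0$ on $[\tau+1,\infty]$. If $\hat\lambda>\tau+1$, comparing (25) at $\hat\lambda$ and at $\tau+1$ therefore gives $T(\hat\lambda)\le T(\tau+1)+o_P(\tau^2)$. So in all cases $T(\hat\lambda)=T(\tau)+o_P(\tau^2)$. It follows that
$$
L(\hat\lambda)=R_\Theta+A(\hat\lambda)+o_P(\tau^2),
$$
and that $\hat\lambda$ maximizes $2Z_0-A$ over $\lambda\ge\tau-1$ to within $o_P(\tau^2)$.

By Lemma 6 and the stationarity of $X_\gamma$, uniformly on bounded ranges of $v$,
$$
A/\tau^2=v+o_P(1),\qquad(2Z_0-A)/\tau^2=2G_N(v)-v+o_P(1),
$$
where $G_N$ has the law of $G$. This includes the range $k\le\tau$, on which $v\to0$. The sequence $v(\hat\lambda)$ is tight by (22), and the limit process has a unique maximizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $v(\hat\lambda)\xrightarrow{d}V$, which proves (21). ∎

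## D Risk for selected smoothness

We prove Theorem 4. At $\alpha=0$ we have $L=A$, and $\hat\theta$ maximizes $2Z_0-A$ to within one. Put
$$
m=\sqrt{2\log\log\tau},\qquad\sigma=\sigma_{\underline\gamma}.
$$
Here $D=O(\tau^2m^2)$ and $R_\Theta=0$. By (14), $A(\hat\theta)/(\tau^2m^2)$ is bounded in $L^2$. We show that it tends to $\sigma^2$ in probability.

*An upper bound for the field.* The field $X_\gamma(u)$ has unit variance, is stationary in $u$, and is almost surely bounded on $[1,K]\times[0,1]$. The Borell-TIS inequality and a union bound over $O(\log\tau)$ unit intervals give
$$
\sup\{X_\gamma(u):1\le\gamma\le K,\ 0\le u\le5K\log\tau\}\le m+O_P(1). \tag{26}
$$

*A lower bound for the criterion.* For integers $0\le i\le m^{-2}\log\tau$, let $\gamma_i=\underline\gamma+im/\log\tau$. These values tend uniformly to $\underline\gamma$. Choose $\nu_i$ with $(\nu_i,\gamma_i)\in\mathcal G$, and $\lambda_i$ such that $v(\lambda_i,\nu_i,\gamma_i)=\sigma^2m^2$. Then
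$$
u_i:=\log k(\lambda_i)=4\gamma_i\log\tau+2\log m+O(1).
$$
For large $N$, these points fall under part 2 of Lemma 6 and are at least $m$ apart.

By (17), the largest correlation between two of the variables $X_{\gamma_i}(u_i)$ tends to zero. The logarithm of their number is $(1+o(1))m^2/2$. Slepian's comparison with an equicorrelated vector gives $\max_iX_{\gamma_i}(u_i)\ge(1-o_P(1))m$. By Lemma 6,
$$
(2Z_0-A)(\hat\theta)\ge(1-o_P(1))\,\sigma^2\tau^2m^2. \tag{27}
$$

*The selected loss.* With probability tending to one, (27) excludes the range in part 1 of Lemma 6, and the bound $A(\hat\theta)=O_P(\tau^2m^2)$ excludes the range in part 3. Put $x=\sqrt{v(\hat\theta)}/(\sigma m)$. Since $\sigma_\gamma\le\sigma$ on $\mathcal G$, part 2 of the lemma, (26) and (27) give
$$
2x\{1+o_P(1)\}-x^2\{1+o_P(1)\}\ge1-o_P(1).
$$
Hence $x\to1$ in probability. By uniform integrability,
$$
R(\hat\alpha,0)\sim\sigma^2\tau^2m^2\sim\frac{2\underline\gamma}{2\underline\gamma-1}\log N\log\log\log N. \qquad∎
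$$

## References

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46, 745–780.

Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* 27, 898–924.

Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Annals of Statistics* 37, 569–595.

Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Annals of Probability* 14, 31–85.

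Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association* 90, 1200–1224.

Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* 1, 361–379.

Jiang, W. and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability* 51, 152–161.

Sardy, S. (working paper). Generalized and smooth James-Stein model selection. Archive ouverte UNIGE, unige:12040.

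Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient. *Journal of the American Statistical Association* 107, 800–813.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* 114, 697–712.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
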